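# Fixed points of nonexpansive mappings on Hadamard manifolds with an unknown metric

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mapping of $\mathbb R^n$ may become nonexpansive for a suitable Hadamard metric. The Mann algorithm in that metric then reduces the residual at a rate independent of $n$. We ask whether an algorithm has to know the metric. Suppose that the unknown metric lies between the Euclidean metric and $L$ times the Euclidean metric, and that there is a fixed point in the unit ball. For each $L<\sqrt{1+\pi^2/4}$, we reach residual $\varepsilon$ with a number of evaluations that is polynomial in $1/\varepsilon$ and independent of $n$. Once $L$ exceeds an absolute constant, every randomized algorithm needs $e^{\Omega(n)}$ evaluations of the mapping and its derivatives to reach a certain fixed accuracy. This holds even for the geodesic symmetry of a smooth flat metric, whose fixed point is found by one Riemannian Mann step. In even dimensions, the same lower bound holds for singularities of monotone vector fields.

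**Keywords:** fixed point problem; Hadamard manifold; Mann method; nonexpansive mapping; query complexity

**Mathematics Subject Classification:** 47H09, 47J25, 53C20, 68Q17

## 1. Introduction

Many problems of optimization and monotone operator theory take the form

$$x=F(x), \tag{1.1}$$

where $F$ is nonexpansive. A standard method for (1.1) is the iteration of Mann [2], to which Maingé [3] added an inertial term. Li et al. [4] studied the Mann iteration on Hadamard manifolds, and Khammahawong, Chaipunya and Kumam [1] proposed the inertial version

$$y_k=\exp_{x_k}(-\lambda_k\exp_{x_k}^{-1}x_{k-1}),\qquad x_{k+1}=\exp_{y_k}\big((1-\gamma_k)\exp_{y_k}^{-1}F(y_k)\big). \tag{1.2}$$

A principal reason for studying such methods is that a change of metric can make a problem convex, monotone or nonexpansive [1, 5]. For example, let $h$ be a diffeomorphism of $\mathbb R^n$. The matrix $W(x)=Dh(x)^\top Dh(x)$ defines a flat Hadamard metric with distance $d(x,y)=|h(x)-h(y)|$. The *geodesic symmetry*

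$$F(x)=h^{-1}(-h(x)) \tag{1.3}$$

is an isometry of this metric, and its only fixed point is $x^*=h^{-1}(0)$. If $h(s,t)=(s,t+\frac12\cos s)$, then $F(s,t)=(-s,-t-\cos s)$, which has Euclidean Lipschitz constant $(1+\sqrt5)/2$. Nevertheless, for every $h$, one step of (1.2) with $\gamma_k=1/2$ lands on $x^*$.

It is argued in [1, Remark 6(iii)] that Euclidean methods are not applicable to a problem that is convex only in the new metric. The Euclidean convergence theorems indeed do not cover such problems. This leaves a basic question open: **does an algorithm need the Riemannian metric, or is the metric needed only in the proof?**

For smooth minimization, the algorithm need not know the metric. Fatkhullin, He and Hu [6] proved polynomial rates for Euclidean gradient methods on functions that are convex after an unknown, well-conditioned change of variables. In contrast, the methods of [7, 8] for hidden monotone problems use the change of variables explicitly. The lower bounds of Criscitiello and Boumal [9] concern a known metric and are caused by curvature. Exponential lower bounds are known for general Lipschitz mappings [10, 11] and for nonconvex-nonconcave min-max problems [12], and mildly expansive mappings are treated in [13]. These results do not address mappings that are nonexpansive for a Hadamard metric.

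If $|x-y|\le d(x,y)\le L|x-y|$ and $F$ is nonexpansive for $d$, then all iterates of $F$ are $L$-Lipschitz in the Euclidean norm. Lifshitz [14] proved that uniformly $L$-Lipschitzian self-mappings of bounded closed convex sets in Hilbert space have fixed points when $L<\sqrt2$. The exact threshold for this property was recently shown to be $\pi/2$ [15, 16].

The purpose of this paper is to show that the answer to the question depends on $L$. Assume that $F$ has a fixed point in the Euclidean unit ball.

- If $L<\sqrt{1+\pi^2/4}\approx1.862$, the metric is not needed. A number of evaluations of $F$ that is polynomial in $1/\varepsilon$ and independent of $n$ gives $|x-F(x)|\le\varepsilon$ (Theorem 1). This range extends beyond $\pi/2$.
- For some absolute constant $L$ and all large $n$, an algorithm without the metric needs exponentially many queries even to come within distance $1/2$ of the fixed point (Theorem 2). The hard mappings have the form (1.3), with bounds on every derivative of $h$ that are independent of $n$.

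To our knowledge, Theorem 2 is the first exponential separation between Riemannian and Euclidean methods for the fixed point problem of nonexpansive mappings. We do not determine the value of $L$ at which the behavior changes.

Section 2 fixes the computational model and collects standard facts. Section 3 contains the algorithm and the lower bound. Section 4 treats inclusion and minimization problems, and Section 5 concludes.

## 2. Preliminaries

The Euclidean inner product and norm are written $x\cdot y$ and $|x|$. A *Hadamard metric* on $\mathbb R^n$ is a complete smooth Riemannian metric $\langle\cdot|\cdot\rangle$ of nonpositive sectional curvature. Its norm is $\|\cdot\|$ and its distance is $d$.

**Proposition 1.** [17, Chapters II.1 and II.2] *For a Hadamard metric, the following hold.*

(i) *Each $\exp_z^{-1}$ is a $1$-Lipschitz diffeomorphism onto the tangent space at $z$.*

(ii) *If $u$ is the midpoint of the geodesic from $y$ to $z$, then*
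$$d^2(x,u)\le\tfrac12d^2(x,y)+\tfrac12d^2(x,z)-\tfrac14d^2(y,z). \tag{2.1}$$

(iii) *For finitely many points $x_i$, the function $\max_i d(\cdot,x_i)$ has a unique minimizer.*

The minimizer in (iii) is the *circumcenter* of the points, and the minimum is their *circumradius*.

**Definition 1.** A metric has *distortion at most $L$* if $|v|\le\|v\|\le L|v|$ for all tangent vectors $v$. The class $\mathcal F_n(L)$ consists of the mappings $F:\mathbb R^n\to\mathbb R^n$ that are nonexpansive for some Hadamard metric of distortion at most $L$ and have a fixed point $x^*$ with $|x^*|\le1$.

**Definition 2.** A *Euclidean algorithm* knows $n$ and $L$, but not the metric. It chooses query points anywhere in $\mathbb R^n$, adaptively and possibly at random. At each point it receives the germ of $F$, and hence the value and all derivatives that exist. Computation between queries is unrestricted. The output counts as a query.

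**Remark 1.** Let $F\in\mathcal F_n(L)$.

(i) Suppose that the metric is known. Start at $0$ and let $x_{k+1}$ be the geodesic midpoint of $x_k$ and $F(x_k)$. By (2.1), $\sum_kd^2(x_k,F(x_k))\le4L^2$. Thus $\lceil4L^2/\varepsilon^2\rceil$ evaluations produce a point with $|x-F(x)|\le\varepsilon$.

(ii) Since $|x-F(x)|\le2L|x-x^*|$, a Euclidean algorithm achieves the same with $(1+4L/\varepsilon)^n$ queries, by searching a net of the unit ball.

In the lower bound, a *constant* is a number that does not depend on the dimension, the algorithm or any random choice.

**Definition 3.** A smooth map is *tame* if, for each $k\ge1$, the operator norm of its $k$th derivative is bounded by a constant depending only on $k$.

Sums and compositions of tame maps are tame, and so are products of bounded tame maps. By the variational equations and Gronwall's inequality, the time-$t$ flow of a tame vector field is tame when $|t|$ is bounded by a constant.

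Fix a smooth nondecreasing function $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a constant $s>1$, the functions $\vartheta(s-|x|)$ and $\vartheta(|x|-s)$ are tame.

**Lemma 1.** [18, Lemma 2.2] *If $e$ is uniform on the unit sphere of $\mathbb R^m$, $v$ is a unit vector and $0<t<1$, then $\Pr(e\cdot v\ge t)\le \exp(-mt^2/2)$.*

## 3. Main results

### 3.1. Small distortion

Put $L_*=\sqrt{1+\pi^2/4}$ and let $1\le L<L_*$. Choose positive integers $s,\ell$ and a number $q\in(0,1)$, depending only on $L$, such that

(C1) $L/L_*+L/\sqrt s+2\sqrt{1-q^2}\le q$;

(C2) $4Lq^\ell\le1$.

Let $\mathrm{Av}_p(x)$ be the set of arithmetic means of $s$ points, with repetitions allowed, taken from $x,F(x),\dots,F^p(x)$. Put $\Delta_p(x)=\max_{0\le i\le p}|F^i(x)-x|$.

**Algorithm 1.** Given $\varepsilon\in(0,1]$, set $J=\lceil\log_2(4/\varepsilon)\rceil$, $p_j=2^{\ell(J-j)}$ and $x_0=0$. For $j=0,\dots,J-1$, form

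$$S_0=\{x_j\},\qquad S_{i+1}=\bigcup_{y\in S_i}\mathrm{Av}_{p_j/2^i}(y)\quad(0\le i<\ell),$$

and let $x_{j+1}$ minimize $\Delta_{p_{j+1}}$ over $S_\ell$. Return $x_J$.

**Theorem 1.** *Let $1\le L<L_*$ and $F\in\mathcal F_n(L)$. Algorithm 1 returns a point with $|x_J-F(x_J)|\le\varepsilon$. It uses at most $(2/\varepsilon)^{C(L)}$ values of $F$, where $C(L)$ depends only on $L$.*

The strategy of shrinking the radius of an orbit is classical; see [14]. A length estimate whose extremal curve is a quarter circle underlies the constant $\pi/2$ in [15]. The next lemma applies such an estimate at the circumcenter for the unknown metric, which contributes the additional term $1$ in $L_*^2$.

**Lemma 2.** *Consider a Hadamard metric of distortion at most $L$. Let finitely many points $u_i$ have circumcenter $z$ and circumradius $\rho$. Then some arithmetic mean $y$ of $s$ of these points, with repetitions allowed, satisfies*
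$$d(y,z)\le(L/L_*+L/\sqrt s)\rho.$$

*Proof.* Let $\rho'$ be the minimum of $d(\cdot,z)$ on the Euclidean convex hull of the $u_i$. We first show that $\rho'\le L\rho/L_*$. We may assume that $\rho'>0$.

There are weights $\nu_i\ge0$ of sum $1$, supported on the points with $d(u_i,z)=\rho$, such that $\sum\nu_i\exp_z^{-1}u_i=0$. Otherwise, separation in the tangent space would give a direction that decreases all the largest distances.

Put $\bar u=\sum\nu_iu_i$, and let $\theta_i$ be the angle between $\exp_z^{-1}\bar u$ and $\exp_z^{-1}u_i$. Then $\sum\nu_i\cos\theta_i=0$. On $[0,\pi]$, the function $\theta^2+\pi\cos\theta$ attains its minimum $\pi^2/4$ at $\pi/2$. Hence $\sum\nu_i\theta_i^2\ge\pi^2/4$.

The image of the Euclidean segment $[\bar u,u_i]$ under $\exp_z^{-1}$ has length at most $L|u_i-\bar u|$. It avoids the open ball of radius $\rho'$ about $0$, so its length is at least $\rho'\theta_i$. Also $L|\bar u-z|\ge\rho'$. Therefore

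$$\rho^2\ge\sum\nu_i|u_i-z|^2=|\bar u-z|^2+\sum\nu_i|u_i-\bar u|^2\ge\frac{\rho'^2}{L^2}\Big(1+\frac{\pi^2}{4}\Big).$$

We finish with Maurey's sampling argument [19]. Write a point $y'$ attaining $\rho'$ as a convex combination of the $u_i$. Let $y$ be the mean of $s$ independent samples drawn with these weights. Since $|u_i-z|\le\rho$, we have $\mathbb E|y-y'|^2\le\rho^2/s$. So some outcome satisfies $d(y,y')\le L\rho/\sqrt s$. □

*Proof of Theorem 1.* Let $\mathrm{rad}_p(x)$ be the circumradius of $x,\dots,F^p(x)$. We claim that

$$\min_{y\in\mathrm{Av}_{2p}(x)}\mathrm{rad}_p(y)\le q\,\mathrm{rad}_{2p}(x). \tag{3.1}$$

Let $z$ and $\rho$ be the circumcenter and circumradius of $x,\dots,F^{2p}(x)$. For $0\le j\le p\le i\le2p$, the point $F^i(x)$ is within $\rho$ of both $z$ and $F^j(z)$. By (2.1),

$$\mathrm{rad}_p(F^p(x))^2\le\rho^2-\tfrac14d^2(z,F^j(z)).$$

Thus either $y=F^p(x)$ proves (3.1), or $d(z,F^j(z))\le2\sqrt{1-q^2}\,\rho$ for all $j\le p$. In the second case, take $y$ from Lemma 2. By (C1),

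$$d(F^j(y),z)\le d(y,z)+d(F^j(z),z)\le q\rho\qquad(0\le j\le p).$$

This proves (3.1).

Clearly $\Delta_p\le2\,\mathrm{rad}_p\le2L\Delta_p$. Applying (3.1) $\ell$ times and using (C2), we get $\Delta_{p_{j+1}}(x_{j+1})\le\frac12\Delta_{p_j}(x_j)$. Since $\Delta_{p_0}(0)\le2d(0,x^*)\le4$ and $p_J=1$, it follows that $|x_J-F(x_J)|\le\varepsilon$.

Finally, $S_i$ has at most $(p_0+1)^{si}$ elements. So at most $J(\ell+1)(p_0+1)^{s\ell+1}$ values of $F$ are used, where $p_0\le(8/\varepsilon)^\ell$. □

### 3.2. Large distortion

**Theorem 2.** *Let $c=10^{-6}$. There are constants $L_0$ and $n_0$ with the following property. For every $n\ge n_0$ and every Euclidean algorithm making at most $e^{cn}$ queries, there is a diffeomorphism $h$ of $\mathbb R^n$ such that:*

(i) *$h$ and $h^{-1}$ are tame, and $|x-y|\le|h(x)-h(y)|\le L_0|x-y|$ for all $x,y$;*

(ii) *the geodesic symmetry $F(x)=h^{-1}(-h(x))$ belongs to $\mathcal F_n(L_0)$, and its unique fixed point $x^*$ has norm $1$;*

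(iii) *when the algorithm is run on $F$, with probability at least $1-e^{-cn}$ all its queries $x$ satisfy*
$$|x-x^*|>1/2\quad\text{and}\quad|x-F(x)|>1/L_0.$$

**Remark 2.** By Remark 1(ii), the Euclidean query complexity of $\mathcal F_n(L)$ is therefore $e^{\Theta(n)}$ for fixed $L\ge L_0$ and $\varepsilon\le1/L_0$. The lower bound covers the Euclidean Mann, inertial, Halpern, Anderson and Newton methods, with any choice of parameters.

The map $h$ will linearize a flow that has a single sink in a random position. We arrange that $h$ is odd on a region away from the sink. Then $F$ can be computed by following the flow into that region, changing sign, and following the flow back. This computation reveals nothing about the sink unless it meets a solution of an exponentially hard Brouwer problem, or a small randomly placed set.

The Brouwer problem is a smooth variant of the hidden paths of Hirsch, Papadimitriou and Vavasis [10] and Rubinstein [11]. We use it twice, once as a controller and once inside the controlled system. This double use was suggested by the min-max reductions of Bernasconi and Castiglioni; see [12].

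**Step 1. A hidden path.** Let $E=\mathbb R^m$ and $r=1/100$. Call unit vectors $e_1,\dots,e_N\in E$ an *admissible frame* if $|e_i\cdot e_j|\le1/100$ for $i\ne j$. Put $e_0=0$, $I_i=[e_{i-1},e_i]$ and $\Pi=\bigcup_{i=1}^NI_i$. For an admissible frame,

$$|p-tp'|\ge1/2\qquad(p\in I_i,\ p'\in I_j,\ 0\le t\le1,\ i\ge2,\ |i-j|\ge2). \tag{3.2}$$

Indeed, $v=e_{i-1}+e_i$ satisfies $p\cdot v\ge0.99$, $tp'\cdot v\le0.02$ and $|v|\le1.5$.

Parametrize $\Pi$ by $\Gamma(i-1+t)=e_{i-1}+\vartheta(t)(e_i-e_{i-1})$ for $0\le t\le1$. Put $\Gamma=0$ on $(-\infty,0]$ and $\Gamma=e_N$ on $[N,\infty)$.

Let $l_i$ be the length of $I_i$. Write $x-e_{i-1}=t(e_i-e_{i-1})/l_i+x^\perp$, with $x^\perp$ orthogonal to $I_i$, and set

$$f_{i,\rho}(x)=\vartheta(4+3t/\rho)\,\vartheta(4+3(l_i-t)/\rho)\,\vartheta(2-|x^\perp|^2/\rho^2).$$

This function equals $1$ within distance $\rho$ of $I_i$ and vanishes at distance at least $2\rho$. Where $\operatorname{dist}(x,\Pi)<5r$, define

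$$\chi_1=\vartheta\Big(\sum_if_{i,r}\Big),\qquad\chi_2=\vartheta\Big(\sum_if_{i,2r}\Big),\qquad\sigma=\frac{\sum_ii\,f_{i,5r}}{\sum_if_{i,5r}}+8\chi_1-4,$$

$$\Phi=\chi_2\,\Gamma(\sigma),\qquad\tau=(\tau_1,\tau_2)=\chi_2\,(\cos\sigma,\sin\sigma). \tag{3.3}$$

Extend $\Phi$ and $\tau$ by zero to $E$. Put $G(x)=x-\Phi(x)$ and $Z=\{x:|G(x)|<r\}$.

**Lemma 3.** *For an admissible frame, $\Phi$ and $\tau$ are tame, $|\Phi|\le1$, and $|D\Phi(x)v|\le C|D\tau(x)v|$ for a constant $C$. Every point of $Z$ is within distance $r$ of $I_{N-2}\cup I_{N-1}\cup I_N$.*

*Proof.* By (3.2), near any point each sum has at most two nonzero terms, and their indices are consecutive. The denominator in $\sigma$ is at least $1$, and $\chi_2=0$ at distance at least $4r$ from $\Pi$. This gives tameness. It also shows that the quotient in $\sigma$ lies in $[i-1,i+1]$ when $\operatorname{dist}(x,I_i)<5r$. The derivative inequality follows from $|D\tau\,v|^2=(D\chi_2\,v)^2+\chi_2^2(D\sigma\,v)^2$.

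Let $x\in Z$, and suppose first that $\Phi(x)\notin\Pi$. Then $0<\chi_2(x)<1$ and $\sigma(x)>0$. Hence $\chi_1(x)=0$ and $\operatorname{dist}(x,I_i)<4r$ for some $i$, so that $0<\sigma(x)\le i-3$. By (3.2), $|G(x)|\ge1/2-4r$, a contradiction.

Thus $\Phi(x)\in\Pi$, and $\operatorname{dist}(x,I_i)<r$ for some $i$. Now $\chi_1(x)=\chi_2(x)=1$ and $\sigma(x)\ge i+3$. If $i\le N-3$, then (3.2) gives $|G(x)|\ge1/2-r$, again a contradiction. □

A *ball query* at $x\in E$ returns the restrictions of $\Phi$ and $\tau$ to the open ball of radius $r$ about $x$.

**Lemma 4.** *Let $N=5Q+5$, and let $e_1,\dots,e_N$ be independent uniform unit vectors. The frame is inadmissible with probability at most $N^2e^{-m/20000}$. For any randomized algorithm making at most $Q$ ball queries, the probability that the frame is admissible and some queried ball meets $Z$ is at most $N^2e^{-m/50}$.*

*Proof.* The first assertion follows from Lemma 1.

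For the second, consider an auxiliary run in which the $k$th query $x_k$ is answered by (3.3) with all sums restricted to $i\le5k$. In this answer $\sigma\le5k+4$, so it depends only on $e_1,\dots,e_{5k+4}$. Therefore $x_k$ is independent of the $e_l$ with $l\ge5k$. By Lemma 1, outside an event of probability $QNe^{-m/50}$,

$$x_k\cdot e_l\le|x_k|/5\qquad(k\le Q,\ 5k\le l\le N). \tag{3.4}$$

Assume that (3.4) holds and the frame is admissible. If $x_k$ were within $11r$ of some $I_j$ with $j>5k$, then $|x_k|\le2$ and $x_k\cdot(e_{j-1}+e_j)\ge0.99-1.5\cdot11r>0.8$. This contradicts (3.4). Hence the omitted terms vanish on each queried ball. By induction on $k$, the auxiliary run is the true run. By Lemma 3, none of its balls meets $Z$. □

**Step 2. A system that cannot stay bounded away from $Z$.** From now on the frame is admissible. Let the constant $\Lambda$ bound $|D\Phi|$. For $j=1,2$, put

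$$\alpha_j=\vartheta\big(2\sin(\Omega\tau_j)\big),\qquad\beta_j=\vartheta\big(-2\sin(\Omega\tau_j)\big).$$

In the next lemma $\xi$ is a clock. In one phase $b_j$ copies $a_j$, and in the next phase $a_j$ is repelled from $\Phi(b_j)$.

**Lemma 5.** *Let $\eta=r/8$. There are constants $\Omega,K>0$ such that the system*

$$\dot\xi=-G(\xi),\qquad\dot a_j=a_j+K\alpha_j(\xi)(a_j-\Phi(b_j)),\qquad\dot b_j=-b_j+K\beta_j(\xi)(a_j-b_j) \tag{3.5}$$

*in $E^5$ has no solution satisfying, throughout $[0,11]$ and for $j=1,2$,*

$$|\xi|\le2,\quad|a_j|\le1,\quad|b_j|\le2,\quad|G(\xi)|\ge\eta,\quad|G(b_j)|\ge\eta.$$

*Proof.* Consider such a solution. We have $\frac{d}{dt}G(\xi)=-G(\xi)-\frac d{dt}\Phi(\xi)$. If $|\frac d{dt}\Phi(\xi)|\le\eta/2$ on $[0,10]$, then $|G(\xi(10))|\le3e^{-10}+\eta/2<\eta$, which is excluded. By Lemma 3, there are therefore $t_1\le10$ and $j$ such that $f=\tau_j(\xi)$ satisfies $|\dot f(t_1)|\ge2\nu$. Moreover, $|\dot f|,|\ddot f|\le C_1$ on $[0,11]$. Here $\nu>0$ and $C_1$ are constants that do not depend on $\Omega$ or $K$. Define

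$$\delta=\min\Big\{\frac{\nu}{C_1},\frac{\eta}{4(4+2\Lambda)}\Big\},\qquad\Omega=\frac{4\pi}{\nu\delta},\qquad\delta'=\frac{2}{\Omega C_1},\qquad K=\frac1{\delta'}\log\frac{12}{\eta}.$$

On $[t_1,t_1+\delta]$, the phase $\Omega f$ moves monotonically through an interval of length at least $4\pi$. So it traverses a half-period with $\sin\le0$, immediately followed by a half-period with $\sin\ge0$. Let $[s_0,s_1]$ and $[s_1,s_2]$ be the corresponding time intervals. Then $\alpha_j=0$ on the first and $\beta_j=0$ on the second. In each half-period $|\sin|\ge1/2$ on a phase interval of length $2\pi/3$. Hence

$$\int_{s_0}^{s_1}\beta_j\,dt\ge\delta',\qquad\int_{s_1}^{s_2}\alpha_j\,dt\ge\delta'.$$

On $[s_0,s_1]$, the difference $u=a_j-b_j$ satisfies $\dot u=-K\beta_ju+a_j+b_j$. Thus

$$|u(s_1)|\le3e^{-K\delta'}+3\delta=\eta/4+3\delta.$$

On $[s_1,s_2]$, the vector $v=a_j-\Phi(b_j)=u+G(b_j)$ satisfies $\dot v=K\alpha_jv+a_j+D\Phi(b_j)b_j$. Variation of constants gives

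$$|v(s_2)|\ge e^{K\delta'}\Big(\frac{3\eta}4-3\delta-(1+2\Lambda)\delta\Big)\ge6.$$

This contradicts $|v|\le2$. □

**Step 3. The metric.** Let $n$ be large and $m=2\lfloor n/16\rfloor$. Write

$$z=(\xi,a,b,y)\in E\times E^2\times E^2\times E'=\mathbb R^n,$$

where $a=(a_1,a_2)$, $b=(b_1,b_2)$ and $\dim E'=n-5m\ge3m$. Regard all these spaces as vector spaces over $\mathbb K$, where $\mathbb K=\mathbb C$ for even $n$ and $\mathbb K=\mathbb R$ for odd $n$. Identify $\mathbb K\times E^2$ with a subspace of $E'$.

Let $U$ be a $\mathbb K$-linear isometry of $E'$. Define

$$V(a)=10\,U\frac{(\vartheta(2-|a|),a)}{|(\vartheta(2-|a|),a)|},\qquad w=y-V(a),\qquad\Theta(z)=(\xi,a,b,w).$$

The denominator is at least $1$, so $V$, $\Theta$ and $\Theta^{-1}$ are tame. For $|a|\ge2$ we have

$$DV(a)a=0,\qquad V(\omega a)=\omega V(a)\quad(\omega\in\mathbb K,\ |\omega|=1). \tag{3.6}$$

Put $\mu=\max(|a_1|,|a_2|)$ and $\zeta(x)=\vartheta(2-4|G(x)|/r)$. Introduce the switches

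$$g_0=\prod_{j=1}^2\vartheta(2-|a_j|)\,\vartheta(3-|b_j|),\qquad g_1=\vartheta(|w|-3),\qquad g_2=\vartheta(|w|-2),$$

$$\kappa=\vartheta\Big(g_0\big[\zeta(\xi)+\zeta(b_1)+\zeta(b_2)\big]+\vartheta(3-|z|/R)\sum_{j=1}^2\vartheta(|a_j|-3)\Big).$$

Define $Y=(Y_\xi,Y_a,Y_b,Y_y)$ by

$$\begin{aligned}
Y_\xi&=g_0g_1\Phi(\xi),\\
Y_{a_j}&=2g_2\vartheta(5-|a_j|)a_j+Kg_0g_1\alpha_j(\xi)(a_j-\Phi(b_j)),\\
Y_{b_j}&=Kg_0g_1\beta_j(\xi)(a_j-b_j),\\
Y_y&=\vartheta(6-|w|)H-K'\kappa\,\vartheta(|w|-4)\,\vartheta(S+1-|w|)\,w,
\end{aligned}$$

where $H=V(a)+DV(a)(Y_a-a)$.

The remaining constants are chosen in the following order. By (3.6), $H$ is bounded, and we take $S\ge11$ with $|H|\le S-1$. Next, put

$$\delta_0=\frac{r}{8(1+\Lambda)(3K+3)},\qquad K'=\frac S{\delta_0}.$$

Since $0\le\kappa\le1$, there is a bound for $|Y|$ that does not involve $R$. Take $R\ge10$ with $|Y|\le R$. Then $Y$ is tame.

Let $\phi_t$ be the flow of

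$$X(z)=-z+\vartheta(5-|z|/R)\,Y(z).$$

Let $\psi_t$ be the flow of the field $X^\circ$ obtained by replacing $g_1$ and $g_2$ by $1$, and $Y_y$ by $0$. **The flow $\psi$ does not depend on $U$.**

Write $B_k=\{|z|\le kR\}$. For both flows, $\frac d{dt}|z|\le-|z|+R$, so $B_k$ is forward invariant for $k\ge1$. Since $|\Phi|\le1$, in $B_4$ we have

$$\tfrac d{dt}|a_j|\ge|a_j|\qquad\text{whenever }g_2=1\text{ and }1\le|a_j|\le4. \tag{3.7}$$

For the flow $\phi$ in $B_4$, direct substitution gives

$$\dot w=-w-\big(1-\vartheta(6-|w|)\big)H-K'\kappa\,\vartheta(|w|-4)\,\vartheta(S+1-|w|)\,w. \tag{3.8}$$

In particular, $\frac d{dt}|w|\le-|w|$ when $|w|\le5$, and $\dot w=-w$ when $|w|\le4$. Define

$$\mathcal S=B_4\cap\{|w|\le2\},\qquad\mathcal N=B_4\cap\{\mu\ge2\},\qquad\mathcal O=\{|z|<7R/2,\ \mu>5/2\}.$$

The set $\mathcal S$ is forward invariant for $\phi$, and $\mathcal O$ is forward invariant for $\psi$. The closure of $\mathcal O$ lies in the interior of $\mathcal N$.

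Call $z$ *regular* if none of $\xi,b_1,b_2$ lies in $Z$. The definitions show that

$$X=X^\circ\text{ near }z\quad\text{if }z\notin B_5,\text{ or if }z\text{ is regular, }z\notin\mathcal O\text{ and }|w|>6. \tag{3.9}$$

**Lemma 6.** *There is a constant $T$ such that, for every $z\in B_6$:*

(i) *$\phi_T(z)\in\mathcal S$;*

(ii) *if $\psi_t(z)$ is regular for all $t\in[0,T]$, then $\psi_T(z)\in\mathcal O$.*

*Proof.* Both trajectories are in $B_2$ from time $2$ on. There $\frac d{dt}|\xi|\le-|\xi|+1$. Also $\frac d{dt}|b_j|\le-|b_j|$ when $|b_j|\ge2$, because $g_0\ne0$ forces $|a_j|<2$. For $\phi$, equation (3.8) gives $\frac d{dt}|w|\le-|w|+S-1$. Hence there is a constant $T_0\ge2$ after which $|\xi|\le2$, $|b_j|\le2$ and, for $\phi$, $|w|\le S$. Put $T=T_0+15$.

(i) It suffices to show that $|w|\le5$ at some time in $[T_0,T_0+14]$, because one time unit later $|w|\le5/e<2$. Suppose not. Then $g_1=g_2=1$ on this interval.

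If $\mu>1$ at some time in $[T_0,T_0+11.5]$, then (3.7) and $\log4<1.5$ give $\mu\ge4$ on $[T_0+13,T_0+14]$. Thus $\kappa=1$ there.

Otherwise $g_0=1$ on $[T_0,T_0+11.5]$, and (3.5) holds there. By Lemma 5, at some time in $[T_0,T_0+11]$ we have $|G|<r/8$ at one of $\xi,b_1,b_2$. These points move with speed at most $3K+3$. So $|G|\le r/4$ at that point for a further time $\delta_0$, during which $\kappa=1$.

In both cases $\kappa=1$ on an interval of length $\delta_0$ on which $5<|w|\le S$. By (3.8), $\frac d{dt}|w|\le S-5K'\le-4S/\delta_0$ on this interval. This is impossible.

(ii) By Lemma 5, $\mu>1$ at some time in $[T_0,T_0+11]$. By (3.7), $\mu\ge4$ at time $T$. □

On $\mathcal S$ we have $\Theta\circ\phi_t=e^{-t}\Theta$ for $t\ge0$. As in the classical linearization of a sink, we may therefore define

$$h(z)=e^t\,\Theta(\phi_t(z))\qquad\text{for any }t\ge0\text{ with }\phi_t(z)\in\mathcal S.$$

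Put $z^*=\Theta^{-1}(0)=(0,0,0,V(0))$. It is an interior point of $\mathcal S$, with $|z^*|=10$ and $h(z^*)=0$.

**Lemma 7.** *The map $h$ is a diffeomorphism of $\mathbb R^n$, and $h$ and $h^{-1}$ are tame. For $\omega\in\mathbb K$ with $|\omega|=1$, the map $F_\omega(z)=h^{-1}(\omega h(z))$ satisfies*

$$F_\omega(z)=\phi_{-t}(\omega\,\phi_t(z))\qquad\text{whenever }\phi_t(z)\in\mathcal N. \tag{3.10}$$

*Proof.* By Lemma 6(i), a single value of $t$ can be used in the definition of $h$ on any bounded set. So $h$ is an injective local diffeomorphism, and $h\circ\phi_t=e^{-t}h$ for all real $t$. Its image contains a neighborhood of $0$ and is invariant under dilations. Hence $h$ is onto.

On $B_6$ we have $h=e^T\Theta\circ\phi_T$. There each derivative of $h$, and also $(Dh)^{-1}$, is bounded by a constant. Outside $B_5$ we have $X(z)=-z$, so $h(\lambda z)=\lambda h(z)$ for $|z|\ge5R$ and $\lambda\ge1$. The bounds therefore hold everywhere. Thus $h$ is tame, and so is $h^{-1}$ by the inverse function theorem.

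Since $F_\omega$ commutes with $\phi_t$, it remains to prove that $h(\omega z)=\omega h(z)$ for $z\in\mathcal N$. Put

$$\Sigma(z)=\Theta^{-1}(\omega\Theta(z)),\qquad\mathcal D=\{\mu\ge2\}\cup\{|w|\le3\}.$$

The set $\mathcal D$ is $\Sigma$-invariant. By (3.6), $\Sigma(z)=\omega z$ when $\mu\ge2$.

We claim that the equation $\dot z=-z+Y(z)$ is $\Sigma$-equivariant on $\mathcal D$. Use the coordinates $(\xi,a,b,w)$, in which $\Sigma$ is multiplication by $\omega$. Since $g_0g_1=0$ on $\mathcal D$, the equations for $\xi$, $a$ and $b$ are equivariant. If $|w|\le3$, equation (3.8) reads $\dot w=-w$. If $\mu\ge2$, then $g_0=0$, so $\kappa(\omega z)=\kappa(z)$, and $H(\omega z)=\omega H(z)$ by (3.6). This proves the claim.

Let $z\in\mathcal N$. Its forward trajectory stays in $B_4\cap\mathcal D$. Indeed, (3.7) preserves $\mu\ge2$ as long as $|w|\ge3$, and the condition $|w|\le3$ persists once it holds. Thus $\Sigma(\phi_t(z))$ solves $\dot z=-z+Y(z)$ with initial value $\omega z$. So does $\phi_t(\omega z)$, because it stays in $B_4$. The two curves coincide, and taking $t$ large gives $h(\omega z)=\omega h(z)$. □

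**Step 4. Simulation of the queries.**

*Proof of Theorem 2.* We allow a stronger oracle, which is needed in Section 4. A query is a pair $(z,\omega)$, and the answer is the germ of $F_\omega$ at $z$. For even $n$, the answer also contains the germ of

$$A(z)=Dh(z)^{-1}(\mathrm i\,h(z))=\frac{d}{d\theta}F_{e^{\mathrm i\theta}}(z)\Big|_{\theta=0}.$$

We work with $z=10x$ and rescale at the end. Let the algorithm make at most $Q_0\le e^{cn}$ queries.

*The simulator.* We answer $(z,\omega)$ using only ball queries, and without using $U$. If $z\in\overline{\mathcal O}$, return the germs of $z'\mapsto\omega z'$ and, for even $n$, $z'\mapsto\mathrm iz'$. These are correct by (3.10).

Otherwise, follow $\psi_t(z)$ until the first time $t_*$ at which it belongs to $\overline{\mathcal O}$. Then follow $\psi$ backward from $\omega\psi_{t_*}(z)$ for time $t_*$. Both arcs avoid $\mathcal O$, because $\mathcal O$ is forward invariant and is invariant under multiplication by $\omega$. Return the germs at $z$ of

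$$z'\mapsto\psi_{-t_*}(\omega\psi_{t_*}(z'))\qquad\text{and, for even }n,\qquad z'\mapsto D\psi_{t_*}(z')^{-1}(\mathrm i\,\psi_{t_*}(z')). \tag{3.11}$$

These germs are determined by $X^\circ$ near the two arcs. Outside $B_5$ the field $X^\circ$ is known. On $B_6$ we have $|X^\circ|\le6R$. So, at a point of $B_5$, three ball queries at $\xi,b_1,b_2$ determine the next $r/(12R)$ time units of the arc, and the field near them. The simulator *aborts* as soon as a queried ball meets $Z$.

Since $B_5$ is forward invariant, each arc spends at most one interval of time in $B_5$. By Lemma 6(ii), a regular piece of trajectory in $B_5\setminus\mathcal O$ lasts less than $T$. Hence the simulator answers or aborts after at most $C'$ ball queries, where $C'$ is an integer constant.

Suppose that it does not abort. By (3.9) and (3.10), the answer (3.11) is correct provided that $|w|>6$ on the parts of the two arcs in $B_5$. These parts have total length at most $12RT$, and the Lipschitz constant of $z\mapsto w$ is bounded independently of $U$. We can therefore choose a constant number of *test points* on them, independently of $U$, such that the answer is correct if $|w|>7$ at each test point.

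*The probability estimate.* Let $N=5C'Q_0+5$. Choose the frame as in Lemma 4. Independently, choose $U$ from the Haar measure on the $\mathbb K$-linear isometries of $E'$. Run the algorithm against the simulator. By Lemma 4, the probability that the frame is admissible and the simulator aborts is at most $N^2e^{-m/50}$.

Now fix an admissible frame and the random choices of the algorithm, and suppose that there is no abort. All queries and test points are then fixed, while $U$ is still Haar distributed. For fixed $a$, the vector $V(a)/10$ is uniform on the unit sphere of $E'$. If $|y-V(a)|\le7$, then $y\ne0$ and the angle between $y$ and $V(a)$ has cosine greater than $1/2$. By Lemma 1, this has probability at most $e^{-m/8}$ for fixed $(a,y)$.

Apply this estimate to every test point, and also to the pair $(0,y)$ for every query $z=(\xi,a,b,y)$. Outside an event of probability $C''Q_0e^{-m/8}$, with $C''$ constant, all answers are correct and all queries satisfy $|z-z^*|>7$. In that case the simulated run is the true run.

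For large $n$ we have $m\ge n/9$ and $N=O(e^{cn})$. Since $2c<1/180000$, the frame is admissible with probability at least $1/2$. Also

$$N^2e^{-m/50}+C''Q_0e^{-m/8}\le\tfrac12e^{-cn}.$$

By averaging, there are an admissible frame and an isometry $U$ for which all queries satisfy $|z-z^*|>7$ with probability at least $1-e^{-cn}$.

Finally, replace $h$ by $x\mapsto C_0h(10x)$, where the constant $C_0$ makes the inverse $1$-Lipschitz. Lemma 7 gives (i), and (ii) holds with $x^*=z^*/10$. Assertion (iii) follows from $|x-x^*|>0.7$ and

$$L_0|x-F(x)|\ge2|h(x)|\ge2|x-x^*|.\qquad\square$$

## 4. Applications

We now ask the same question for monotone inclusions and for convex minimization.

### 4.1. Inclusion problems

A vector field $A$ on a Hadamard manifold is *monotone* if

$$\langle A(x)|\exp_x^{-1}y\rangle+\langle A(y)|\exp_y^{-1}x\rangle\le0\qquad\text{for all }x,y.$$

The inclusion problem asks for a *singularity*, that is, a zero of $A$. The methods of [1, Section 4.1] and [5] use the resolvent, which depends on the metric. The flow of $-A$ is also nonexpansive, and it does not depend on the metric. The next theorem shows that even exact access to this flow does not replace the resolvent.

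**Theorem 3.** *Let $n\ge n_0$ be even. Consider a randomized algorithm that does not know the metric and makes at most $e^{cn}$ queries $(x,t)\in\mathbb R^n\times\mathbb R$. Each query returns the germs at $x$ of a vector field $A$ and of its time-$t$ flow. There is a tame vector field $A$ such that:*

(i) *$A$ is a Killing field, hence monotone, for a flat Hadamard metric of distortion at most $L_0$;*

(ii) *$A$ has a unique singularity $x^*$, and $|x^*|=1$;*

(iii) *with probability at least $1-e^{-cn}$, all queries satisfy $|x-x^*|>1/2$ and $|A(x)|>1/(2L_0)$.*

*Proof.* Take $A=(Dh)^{-1}(\mathrm ih)$. Its time-$t$ flow is $F_{e^{\mathrm it}}$, so the oracle is the one treated in the proof of Theorem 2. Choose $h$ as in that proof.

In the isometric coordinate $u=h(x)$, the field is the skew linear map $u\mapsto\mathrm iu$. This gives (i) and (ii). The field is tame because $h$ and $h^{-1}$ are tame and $h$ is positively homogeneous outside a ball of constant radius. Assertion (iii) follows from the proof of Theorem 2 and from $L_0|A(x)|\ge|h(x)|\ge|x-x^*|$. □

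**Remark 3.** With the metric, these instances are easy. The resolvent of order $\lambda>0$ is $u\mapsto u/(1+\mathrm i\lambda)$, so the proximal point method converges linearly with ratio $(1+\lambda^2)^{-1/2}$.

### 4.2. Minimization problems

For comparison, we record that no such separation occurs for smooth minimization with bounded sublevel sets. The argument is the gradient domination argument of [6, Proposition 2], written for a Riemannian metric.

**Proposition 2.** *Let $f:\mathbb R^n\to\mathbb R$ be geodesically convex for a Hadamard metric of distortion at most $L$. Suppose that its Euclidean gradient is $\beta$-Lipschitz and that $\{f\le f(x_0)\}$ has Euclidean diameter at most $D$. Then the iterates $x_{k+1}=x_k-\beta^{-1}\nabla f(x_k)$ satisfy*
$$f(x_k)-\min f\le2\beta L^2D^2/k\qquad(k\ge1).$$

*Proof.* Let $x^*$ be a minimizer and put $\delta_k=f(x_k)-f(x^*)$. The descent lemma gives $\delta_{k+1}\le\delta_k-|\nabla f(x_k)|^2/(2\beta)$, so the iterates stay in the sublevel set. Geodesic convexity gives

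$$\delta_k\le-\nabla f(x_k)\cdot\exp_{x_k}^{-1}x^*\le LD\,|\nabla f(x_k)|.$$

Hence $1/\delta_{k+1}\ge1/\delta_k+1/(2\beta L^2D^2)$ as long as $\delta_{k+1}>0$. Summing proves the claim. □

## 5. Conclusions

For fixed points of nonexpansive mappings, knowledge of the Hadamard metric can reduce the number of evaluations from exponential in the dimension to one. This happens already for geodesic symmetries of smooth flat metrics of bounded distortion. When the distortion is below $\sqrt{1+\pi^2/4}$, Euclidean averages of orbit points suffice for a polynomial, dimension-free bound.

The lower bound is a statement about queries, and it says nothing about mappings given by explicit formulas. The constant $L_0$ from our proof is very large, and we do not claim that $\sqrt{1+\pi^2/4}$ is optimal. The exact range of distortions that allows a polynomial Euclidean algorithm remains open.
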